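\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\I}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\title{Rotating formations around an unpredictable target without inter-agent measurements: continuous-time and sampled-data cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider kinematic agents in a plane that must form a prescribed pattern and keep circling a moving target. Existing controllers for this task rely on a sensing graph with a spanning tree. We show that no graph is needed if the target has bounded speed, does not react to the agents, and is unpredictable, meaning that its position a fixed time ahead has a conditional variance bounded away from zero. Its motion need not be stationary or Markov. The agents share their gains and their sense of rotation, and each applies a memoryless, time-invariant law to the position and velocity of the target in its own frame. For almost every nominal rotation rate, and from any initial positions distinct from the target's, the formation error is almost surely at most $\exp(-t^{1-o(1)})$. The $o(1)$ and the exceptional rates cannot be removed for this law. With synchronous sampling at any period, a controller that stores a few numbers needs only position measurements, and it forms the pattern around an extrapolated position of the target. Both results rest on an almost sure version, for non-stationary inputs, of Kotani's theorem on the growth of transfer matrices.
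\end{abstract}

\section{Introduction}

Robots that escort or observe a target are often asked to surround it in a given pattern and to circle it as it travels. In the absence of a positioning system, they must agree on the orientation of the pattern from what their own sensors report. Finding out how little sensing is enough is a central concern of formation control \cite{OhPaAh15}.

The first difficulty is the dependence on links between agents. Following the limit-cycle design of \cite{WaXi17}, Wang, Li, Xia, Sun and Xie \cite{Wang19} proposed a controller for arbitrary rotating patterns. Each agent measures, in a local frame, the position and velocity of the target and the positions of its neighbors in a graph with a directed spanning tree. Their sampled-data analysis is local and concerns a static target. Later designs avoid communication \cite{SuDe23} or need only a tree of links \cite{ZhWuGa26}, but the agents still observe one another. Followers that behave as copies of one virtual trailer can do without such links \cite{Pe17}. A trailer, however, aligns itself with the heading of the leader. A pattern that keeps turning needs a common phase, which amounts to a common clock as well as a common direction.

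The second difficulty is that little is known about the target. A common random input can synchronize uncoupled oscillators \cite{TeTa04}, so one may hope to extract the common phase from the target's maneuvers. For sinusoidal forcing, this is a question about the growth of products of $2\times2$ matrices \cite{MaMiSt09}. Kotani's theorem gives exponential growth, at almost every value of a spectral parameter, for \emph{stationary} inputs that are not determined by their past \cite{Ko84,Da07,Si05}. Without stationarity, exponential growth is known for \emph{independent} or \emph{Markov} matrices under a non-degeneracy condition \cite{GoKl22,Go22}. Remling's oracle theorem \cite{Re11} links absolutely continuous spectrum to predictability for individual sequences, but it supplies no rate of growth. A target that changes its plans and remembers its route is neither stationary nor Markov, and we know of no earlier almost sure growth rate in that generality.

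This paper aims to achieve the rotating formations of \cite{Wang19} with an \emph{empty} sensing graph. We assume that the target has bounded speed, ignores the agents, and has a prediction error that stays above some positive level. We keep the local frames and the separation into radial and angular control from \cite{Wang19}. The coupling to the neighbors is replaced by an arbitrarily weak coupling to the velocity of the target.

There are three contributions. First, a memoryless law achieves any formation almost surely, for almost every nominal rotation rate, with error $\exp(-t^{1-o(1)})$ (Theorem~\ref{th:ct}). The main step is an almost sure growth theorem for dependent, non-stationary inputs (Lemma~\ref{le:growth}). Second, the same convergence holds under synchronous sampling with any period and without velocity measurements. Here each agent stores a few numbers, and the pattern is centered at an extrapolated position of the target (Theorem~\ref{th:sd}). We also bound the contraction of this controller, averaged over the rotation rate, in terms of the target's prediction errors (Theorem~\ref{th:rate}). Third, we identify limits of these results. For a target of constant velocity, Lipschitz memoryless laws do need a spanning tree. The exceptional rates and the $o(1)$ in Theorem~\ref{th:ct} do occur, and adding a higher harmonic to the coupling makes that theorem false.

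Section~\ref{se:problem} states the problem and collects some classical tools. Sections~\ref{se:ct} and~\ref{se:sd} treat the continuous-time and sampled-data controllers. Section~\ref{se:limits} contains the negative results, and Section~\ref{se:concl} closes the paper.

\emph{Notation}: The plane is identified with $\mathbb C$, and $\I=\sqrt{-1}$. We write $\D=\{|w|\le1\}$ and $\HH=\{\re s>0\}$. Matrices carry the operator norm. The letter $C$ denotes positive constants that may change from line to line and depend only on the parameters $V,\tau,\sigma,\kappa,h$ introduced below.

\section{Problem formulation and preliminaries}\label{se:problem}

\subsection{Problem formulation}

The agents $i=1,\dots,N$ and the target, labeled $0$, obey
\[
\dot p_i=u_i,\qquad \dot p_0=v_0,\qquad |v_0|\le V,\qquad p_0(0)=0 .
\]
Write $p_i-p_0=\rho_ie^{\I\alpha_i}$. As in \cite{Wang19}, the first axis of the local frame of agent $i$ points away from the target, so a vector $z$ has the local representation $z^i=e^{-\I\alpha_i}z$. In particular, all frames have the same handedness. Agent $i$ measures only $\rho_i$ and $v_0^i$, and it commands $u_i^i$.

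Let $\mathcal P$ be the set of $V$-Lipschitz paths that start at $0$. The path $p_0$ is a random element of $\mathcal P$. Its law $\PP$ is unknown to the agents and does not depend on their motion or their gains.

\begin{definition}[Unpredictable target]\label{def:target}
The target is \emph{unpredictable} if there are $\tau,\sigma>0$ such that, for every $t\ge0$,
\begin{equation}\label{eq:unpred}
\Var\big(p_0(t+\tau)\,\big|\,p_0(t'),\ t'\le t\big)\ge\sigma^2\quad\text{almost surely.}
\end{equation}
\end{definition}

For instance, any planned route of bounded speed becomes unpredictable when its velocity is changed by $\pm\epsilon$ on each unit interval, with independent fair signs and any $\epsilon>0$.

By the law of total variance, \eqref{eq:unpred} remains true when $\tau$ is increased. In Sections~\ref{se:ct} and~\ref{se:sd} we choose the unit of time so that $\tau=1$, which gives $\sigma\le V$. For an integer $k\ge0$, let $\mathcal F_k$ be generated by the path up to time $k$. We write $\PP_k$ and $\E_k$ for conditioning on $\mathcal F_k$, and $D_k=\E_{k+1}-\E_k$.

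\begin{definition}[Formation]\label{def:formation}
A formation is a list of points $c_i=R_ie^{\I d_i}$ with $R_i>0$, where agent $i$ knows $c_i$. The formation error is
\[
\mathcal E(t)=\min_{|w|=1}\max_i|p_i(t)-p_0(t)-c_iw| .
\]
It tends to zero \emph{almost exponentially} if, for each $\epsilon>0$, one has $\mathcal E(t)\le\exp(-t^{1-\epsilon})$ for all large $t$.
\end{definition}

These are the admissible formations of \cite{Wang19}. The task is to make $\mathcal E(t)\to0$ while every angular velocity $\dot\alpha_i$ stays in a prescribed interval, which may be short and far from zero.

\subsection{Preliminaries}

An automorphism of $\D$ is a map $\Phi(w)=e^{\I\phi}(w-x)/(1-\bar xw)$ with $|x|<1$. Put
\[
\ell(\Phi)=\log\max_{\D}|\Phi'|=\log\frac{1+|x|}{1-|x|}.
\]
Then $\ell$ is subadditive under composition, $\ell(\Phi^{-1})=\ell(\Phi)$, and $\Phi$ is $e^{\ell(\Phi)}$-Lipschitz on $\D$. Since $1-|x|^2\le4e^{-\ell(\Phi)}$ and $|1-\bar xw|\ge|w-x|$ on $\D$, we have
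\begin{equation}\label{eq:disc}
|\Phi'(w)|\le\frac{4e^{-\ell(\Phi)}}{|w-x|^2},\qquad
|\Phi(w)-\Phi(0)|\le\frac{4e^{-\ell(\Phi)}}{|w-x|},\qquad x=\Phi^{-1}(0).
\end{equation}

We use a classical invariant embedding of the open disc in Hilbert space \cite{FaHa74}:
\[
\Psi(x)=\big(x^n/\sqrt n\big)_{n\ge1},\qquad \|\Psi(x)\|^2=-\log(1-|x|^2).
\]

\begin{lemma}\label{le:embed}
Let the random variable $Z$ take values in a compact subset of the open disc, and let $\Phi$ be an $\mathcal F_k$-measurable automorphism. Then $|D_k\Phi(Z)|\le\|D_k\Psi(Z)\|$ almost surely. The same holds for any other filtration.
\end{lemma}

\begin{proof}
Summing the series gives
\[
\|\Psi(x)-\Psi(y)\|^2=-\log\Big(1-\Big|\frac{x-y}{1-\bar yx}\Big|^2\Big),
\]
which is invariant under automorphisms. Let $\nu$ be the difference of the conditional laws of $Z$ given $\mathcal F_{k+1}$ and given $\mathcal F_k$. It has total mass zero, so
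\[
\Big\|\int\Psi\,d\nu\Big\|^2=-\frac12\iint\|\Psi(x)-\Psi(y)\|^2\,d\nu(x)\,d\nu(y)=\Big\|\int\Psi\circ\Phi\,d\nu\Big\|^2 .
\]
The first coordinate of the last integral is $D_k\Phi(Z)$.
\end{proof}

A bounded analytic function $F$ on $\HH$ has boundary values $F(\I\omega)=\lim_{\epsilon\downarrow0}F(\epsilon+\I\omega)$ for almost every $\omega$. Let $\mu$ be the probability measure $d\omega/(\pi(1+\omega^2))$ on $\mathbb R$.

\begin{lemma}\label{le:jensen}
If $F$ is analytic on $\HH$ and $|F|\le2$, then for every $s\in\HH$,
\[
J(F):=\int\log\frac{2}{|F(\I\omega)|}\,d\mu(\omega)\le\frac{1+|s|^2}{\re s}\,\log\frac2{|F(s)|}.
\]
\end{lemma}

\begin{proof}
The value $\log|F(s)/2|$ is at most the Poisson integral of the nonpositive function $\log|F(\I\omega)/2|$ \cite[Ch.~II]{Ga07}. The Poisson kernel is $\re s/(\pi|s-\I\omega|^2)$, and $|s-\I\omega|^2\le(1+|s|^2)(1+\omega^2)$.
\end{proof}

\section{Control law in local frame}\label{se:ct}

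\subsection{Controller design}

Fix common gains $\lambda,\kappa>0$ and a common nominal rotation rate $\omega\in\mathbb R$. Agent $i$ applies
\begin{equation}\label{eq:law}
u_i^i=v_0^i+\lambda(R_i-\rho_i)+\I\rho_i\Big[\omega+2\kappa\im\big(e^{\I d_i}v_0^i\big)\Big].
\end{equation}
The first term follows the target, the second regulates the distance, and the third produces the rotation. The law has no internal state and does not involve time or any other agent.

\subsection{Closed-loop dynamics}

In polar coordinates the closed loop is
\begin{equation}\label{eq:polar}
\dot\rho_i=\lambda(R_i-\rho_i),\qquad
\dot\alpha_i=\omega+2\kappa\im\big(v_0e^{-\I(\alpha_i-d_i)}\big).
\end{equation}
Thus $\rho_i$ moves monotonically to $R_i$, and the local frame remains defined if $\rho_i(0)>0$. Put $a=\kappa v_0$ and $A=\kappa V$. All the \emph{phases} $w_i=e^{\I(\alpha_i-d_i)}$ solve the same Riccati equation,
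\begin{equation}\label{eq:ric}
\dot w=sw+a-\bar aw^2,
\end{equation}
with $s=\I\omega$. We have to show that its solutions merge.

We allow $s$ to be complex and write $\chi=\re s$. Let $\Phi^s_{t,t'}$ be the flow of \eqref{eq:ric} from $t$ to $t'$. Then $\Phi^s_{0,t}$ is the M\"obius map with matrix $T(t,s)$, where
\begin{equation}\label{eq:dirac}
\dot T=\begin{bmatrix}s/2&a\\ \bar a&-s/2\end{bmatrix}T,\qquad T(0,s)=I .
\end{equation}
This is a Dirac system whose potential is the velocity of the target and whose spectral parameter is the rotation rate. From
\begin{equation}\label{eq:mod}
\tfrac{d}{dt}|w|^2=2\chi|w|^2+2(1-|w|^2)\re(\bar aw)
\end{equation}
we see that the flow consists of automorphisms of $\D$ when $\chi=0$. In backward time, it maps $\D$ into itself when $\chi\ge0$, and it maps $\{|w|\le A/\chi\}$ into itself when $\chi\ge2A$.

The convergence analysis will use only the following properties. All objects in them are measurable functions of the path $p\in\mathcal P$, and $k\le m\le n$ are nonnegative integers.

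\begin{itemize}
\item[(P1)] The automorphisms $\Phi_{k,n}=\Phi^{\I\omega}_{k,n}$ are determined by $\omega$ and the path up to time $n$. They satisfy $\Phi_{k,n}=\Phi_{m,n}\circ\Phi_{k,m}$ and $\ell(\Phi_{k,k+1})\le C$.
\item[(P2)] There are analytic functions $f_k=f_k[p]:\HH\to\D$ with $f_n(\I\omega)=\Phi_{k,n}(f_k(\I\omega))$ for almost every $\omega$.
\item[(P3)] Call $F$ a \emph{$(k,n)$-average of $p$} if $F=\int f_k[p']\,d\nu(p')$ for a probability measure $\nu$ on the paths that agree with $p$ up to time $n$. Suppose that $p$ and $\tilde p$ agree up to time $k$, and that $|p(k+j)-\tilde p(k+j)|\ge\sigma$ for an integer $j\ge1$. Then any $(k,k+j)$-averages $F$ of $p$ and $\tilde F$ of $\tilde p$ satisfy $J(F-\tilde F)\le e^{Cj}$.
\end{itemize}

The point $f_k(\I\omega)$ depends on the future of the target. It will turn out to be the one phase at time $k$ that fails to join the others. Property (P3) says that later maneuvers cannot hide the effect of an earlier one on $f_k$, except on a small set of rotation rates.

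\begin{lemma}\label{le:ct}
The flow of \eqref{eq:ric} has properties (P1)--(P3).
\end{lemma}

\begin{proof}
For $s=\I\omega$, the logarithm of the modulus of the derivative of the flow changes at the rate $-2\re(\bar aw)$. Hence $\ell(\Phi^{\I\omega}_{t,t'})\le2A(t'-t)$, which gives (P1).

Define $f_t(s)=\lim_{n\to\infty}(\Phi^s_{t,n})^{-1}(0)$. For $\chi\ge2A$ the limit exists, because two solutions in $\{|w|\le1/2\}$ approach each other in backward time at a rate of at least $\chi-A$. By Vitali's theorem the limit exists and is analytic on all of $\HH$. We have $f_t=(\Phi^s_{t,t'})^{-1}(f_{t'})$, and passing to boundary values gives (P2). Also $|f_t(s)|\le A/\chi$ for $\chi\ge2A$.

For (P3) we give a quantitative form of Bennewitz's proof of the local Borg--Marchenko theorem \cite{Be01}. Shift time so that $k=0$, and mark the objects belonging to $\tilde p$ with a tilde. For $0\le t\le j$, the matrix $G(t,s)=\tilde T(t,s)T(t,s)^{-1}$ is entire in $s$.

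\emph{Lower bound for $G-I$.} Let $B$ be the coefficient matrix of \eqref{eq:dirac} at $s=0$. At this value of $s$,
\[
\dot G=\tilde B-B+\tilde B(G-I)-(G-I)B .
\]
Since $\|\int_0^j(\tilde B-B)\,dt\|\ge\kappa\sigma$, integration gives
\begin{equation}\label{eq:Glow}
\kappa\sigma\le(1+2Aj)\max_{t\le j}\|G(t,0)-I\| .
\end{equation}

\emph{Upper bound for $G-I$.} Let $\chi\ge2A$ and $t\le j$. The preimage of $\{|w|\le A/\chi\}$ under $\Phi^s_{0,t}$ is a disc. It contains $f_0[p'](s)$ for every $p'$ that agrees with $p$ up to time $j$, so by convexity it contains $F(s)$. Therefore the solution $w$ of \eqref{eq:ric} with $w(0)=F(s)$ satisfies $|w|\le A/\chi$ on $[0,j]$. The solution of $\dot z=\bar a-sz-az^2$ with $z(0)=0$ also satisfies $|z|\le A/\chi$, by the computation that gave \eqref{eq:mod}. Differentiating the two columns shows that
\[
T\begin{bmatrix}1&F\\0&1\end{bmatrix}=U\begin{bmatrix}x&0\\0&y\end{bmatrix},\qquad
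U=\begin{bmatrix}1&w\\z&1\end{bmatrix},
\]
where $x=\exp\int_0^t(s/2+az)$ and $y=\exp\int_0^t(\bar aw-s/2)$. Consequently
\[
G=\tilde U\begin{bmatrix}\tilde x/x&(F-\tilde F)\,\tilde x/y\\0&\tilde y/y\end{bmatrix}U^{-1}.
\]
Both $U$ and $\tilde U$ are within $A/\chi\le1/2$ of $I$. The ratios $\tilde x/x$ and $\tilde y/y$ are exponentials of numbers of modulus at most $2A^2j/\chi\le Aj$, and $|\tilde x/y|\le e^{(\chi+A)j}$. Thus
\begin{equation}\label{eq:Gup}
\|G(t,s)-I\|\le e^{Cj}\big(\chi^{-1}+e^{\chi j}|F(s)-\tilde F(s)|\big),\qquad\chi\ge2A .
\end{equation}
For $|\chi|\le2A$, equation \eqref{eq:dirac} gives $\|T^{\pm1}\|\le e^{2Aj}$ and hence $\|G\|\le e^{4Aj}$. Moreover, $T(t,-\bar s)$ arises from $T(t,s)$ by conjugating the entries and exchanging both the rows and the columns. So $\|G-I\|$ takes the same value at $s$ and at $-\bar s$.

\emph{Comparison.} Let $\varrho\ge4A$, and let $\Gamma$ be the maximum of $|F-\tilde F|$ on the arc $\{|s|=\varrho,\ \chi\ge2A\}$. By the preceding bounds,
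\[
\|G(t,s)-I\|\le e^{Cj}\big(|\chi|^{-1/2}+e^{\varrho j}\Gamma\big)
\]
on the whole circle $|s|=\varrho$. The mean of $G(t,\cdot)$ over this circle is $G(t,0)$, and the mean of $|\chi|^{-1/2}$ is a constant times $\varrho^{-1/2}$. With \eqref{eq:Glow} we obtain
\[
e^{-C_1j}\le\varrho^{-1/2}+e^{\varrho j}\Gamma ,
\]
where the constant $C_1>0$ can be taken so large that $e^{2C_1}\ge A$. The choice $\varrho=4e^{2C_1j}$ gives $\Gamma\ge\frac12e^{-(C_1+\varrho)j}$. Lemma~\ref{le:jensen}, applied at a point where $\Gamma$ is attained, now yields
\[
J(F-\tilde F)\le\frac{1+\varrho^2}{2A}\big(\log4+(C_1+\varrho)j\big)\le e^{Cj}.\qedhere
\]
\end{proof}

\subsection{Analysis of convergence}

We work under $\Q=\mu\otimes\PP$, so that $\omega$ is drawn independently of the target. From now on $f_k$ abbreviates $f_k(\I\omega)$. Conditional expectations are taken at fixed $\omega$, and an $\mathcal F_k$-measurable quantity may depend measurably on $\omega$. Let
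\[
\eta_k=\E_k|D_kf_k|^2\in[0,1].
\]
The next lemma shows that $f_k$ inherits the unpredictability of the target.

\begin{lemma}\label{le:innov}
Assume (P1)--(P3), and let the target be unpredictable. There is $b\in(0,1)$ such that the following hold for all $k$.
\begin{itemize}
\item[(a)] $\E_\Q\log(1/\eta_k)\le C$.
\item[(b)] $\Q(|f_k-y|\le e^{-r})\le Cr^{-b}$ for every $\mathcal F_k$-measurable $y$ and every $r\ge1$.
\item[(c)] For almost every $\omega$, the conditional law of $f_k$ given $\mathcal F_k$ almost surely has no atoms.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p,\tilde p$ be two copies of the target that agree up to time $k$ and are conditionally independent afterwards. Let $j^*$ be the first integer $j\ge1$ with $|p(k+j)-\tilde p(k+j)|\ge\sigma$.

Condition on both paths up to time $k+j-1$, on the event $j^*\ge j$. The difference at time $k+j$ then has modulus at most $\sigma+2V\le3V$, and its second moment is at least $2\sigma^2$ by \eqref{eq:unpred}. Its modulus is therefore at least $\sigma$ with probability at least $\pi_0=\sigma^2/(9V^2)$. It follows that
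\[
\PP_k(j^*=1)\ge\pi_0,\qquad \PP_k(j^*>j)\le(1-\pi_0)^j .
\]

(a) The function $F(s)=\E_{k+1}f_k(s)$ is a $(k,k+1)$-average of $p$. Let $\tilde F$ be its counterpart for $\tilde p$. By Fubini's theorem and bounded convergence, averaging commutes with taking boundary values at almost every $\omega$. Hence, at $s=\I\omega$,
\[
2\eta_k=\E_k|F-\tilde F|^2\ge\pi_0\,\E_k\big[|F-\tilde F|^2\,\big|\,j^*=1\big].
\]
The event $j^*=1$ does not depend on $\omega$. Jensen's inequality and (P3) therefore give
\[
\int\log\frac1{\eta_k}\,d\mu\le\log\frac2{\pi_0}+2\,\E_k\big[J(F-\tilde F)\,\big|\,j^*=1\big]\le C .
\]

(b), (c) The function $f_k[p]$ is itself a $(k,n)$-average of $p$ for every $n$. So $j^*\le j$ implies $J(f_k[p]-f_k[\tilde p])\le e^{Cj}$. Markov's inequality in $\omega$ gives
\[
\Q\big(|f_k-\tilde f_k|\le2e^{-r}\big)\le(1-\pi_0)^j+e^{Cj}/r ,
\]
where $\Q$ has been extended to the pair of paths. With $j=\lfloor(\log r)/(2C)\rfloor$, the right side is at most $Cr^{-2b}$ for some $b\in(0,1)$. Letting $r\to\infty$ gives $\Q(f_k=\tilde f_k)=0$, which is (c). Conditional independence gives
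\[
\PP_k(|f_k-y|\le e^{-r})^2\le\PP_k(|f_k-\tilde f_k|\le2e^{-r}),
\]
and (b) follows by the Cauchy--Schwarz inequality.
\end{proof}

We now derive growth. Entropy arguments for Lyapunov exponents \cite{Le86,GoKl22} suggested the first step below, and the plan of proving growth first and excluding cancellations afterwards is also that of \cite{GoKl22}. Here both steps have to work without independence or stationarity, and their conclusions can fail at individual values of $\omega$.

\begin{lemma}\label{le:growth}
Assume (P1)--(P3), let the target be unpredictable, and put $\ell_n=\ell(\Phi_{0,n})$. For almost every $\omega$:
\begin{itemize}
\item[(a)] almost surely, $\log\ell_n/\log n\to1$ and $\limsup\ell_n/n>0$;
\item[(b)] for every $k$ and every $\mathcal F_k$-measurable $w\in\D$, almost surely $|\Phi_{k,n}(w)-\Phi_{0,n}(0)|=O(e^{-\ell_n})$.
\end{itemize}
Moreover, for all $k\ge0$, $n\ge2$ and $\mathcal F_k$-measurable $w\in\D$,
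\begin{equation}\label{eq:unif}
\Q\big(|\Phi_{k,k+n}(w)-\Phi_{k,k+n}(0)|>e^{-\sqrt n}\big)\le C/\log n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell_n^*=\max_{k\le n}\ell_k$.

\emph{Step 1: the running maximum grows.} Let $n\ge3$ and $r\ge\log n$, and put $Z=(1-e^{-2r})f_0$. Then $\|\Psi(Z)\|^2\le2r$. On the $\mathcal F_k$-measurable event $\{\ell_k\le r\}$, the Lipschitz bound and (P2) give $|\Phi_{0,k}(Z)-f_k|\le e^{-r}\le1/n$. On this event, Lemma~\ref{le:embed} therefore yields
\[
\eta_k\le2\,\E_k\|D_k\Psi(Z)\|^2+2/n^2 .
\]
The martingale differences $D_k\Psi(Z)$ are orthogonal, so
\begin{equation}\label{eq:occ}
\E_\Q\sum_{k<n}\eta_k\mathbf 1_{\{\ell_k\le r\}}\le4r+2/n\le6r .
\end{equation}
Let $\bar\eta=\frac1n\sum_{k<n}\eta_k\le1$. By convexity and Lemma~\ref{le:innov}(a), $\E_\Q\log(1/\bar\eta)\le C$. Take $r=\epsilon n$ with $(\log n)/n\le\epsilon<1$. Two applications of Markov's inequality give
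\begin{equation}\label{eq:max}
\Q(\ell_n^*\le\epsilon n)\le\Q(\bar\eta\le\sqrt\epsilon)+6\sqrt\epsilon\le\frac C{\log(1/\epsilon)} .
\end{equation}

\emph{Step 2: the growth is not undone.} Let $\beta_n=\log|\Phi_{0,n}'(f_0)|$, so that $\beta_0=0$ and $\beta_n\le\ell_n$. By (P1), both $\beta_n$ and $\ell_n$ have bounded increments. For $k\le n$, the chain rule gives $\beta_k-\beta_n=\log|(\Phi_{k,n}^{-1})'(f_n)|$. The first inequality in \eqref{eq:disc} then shows that
\begin{equation}\label{eq:beta}
\beta_n-\beta_k\ge\ell(\Phi_{k,n})-\log4+2\log|f_n-\Phi_{k,n}(0)| .
\end{equation}
The point $\Phi_{k,n}(0)$ is $\mathcal F_n$-measurable, so Lemma~\ref{le:innov}(b) applies to the last term.

Fix a horizon $K\ge1$ and let $r=\lceil K^{1-b/4}\rceil$. There are at most $4K^{b/2}$ pairs $k\le n$ of multiples of $r$ in $[0,K]$, and $r^{-b}\le K^{-3b/4}$. Outside an event of $\Q$-probability at most $CK^{-b/4}$, all these pairs therefore satisfy
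\[
\beta_n-\beta_k\ge\ell(\Phi_{k,n})-4r .
\]
Adding the inequalities for $(0,k)$ and $(k,n)$ gives $\beta_n\ge\ell_k-8r$. Rounding arbitrary indices down to multiples of $r$ costs at most $Cr$. So, outside the same event,
\begin{equation}\label{eq:noback}
\ell_n\ge\beta_n\ge\ell_n^*-CK^{1-b/4}\qquad\text{for all }n\le K .
\end{equation}

\emph{Step 3: almost sure statements.} Fix $\gamma\in(0,1)$, and use \eqref{eq:max} with $n=n_j=2^{j^2}$ and $\epsilon=n_j^{-\gamma}$. The bounds are summable in $j$, so $\Q$-almost surely $\ell^*_{n_j}>n_j^{1-\gamma}$ for all large $j$. The sequence $\ell_n^*$ is nondecreasing and at most $Cn$, and $\log n_{j+1}/\log n_j\to1$. Since $\gamma$ is arbitrary, $\log\ell_n^*/\log n\to1$.

Next apply the Borel--Cantelli lemma to \eqref{eq:noback} with $K=2^j$. This gives $\beta_n\ge\ell_n^*-O(n^{1-b/4})$, so $\beta_n$, $\ell_n$ and $\ell_n^*$ are asymptotically equivalent. For fixed $\epsilon$, Fatou's lemma and \eqref{eq:max} give
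\[
\Q(\limsup\ell_n^*/n<\epsilon)\le C/\log(1/\epsilon).
\]
Letting $\epsilon\to0$ and using Fubini's theorem proves (a).

Let $x_n=\Phi_{0,n}^{-1}(0)$. By \eqref{eq:disc},
\begin{equation}\label{eq:xn}
|f_0-x_n|\le2e^{-(\ell_n+\beta_n)/2}\le2e^{-\beta_n},
\end{equation}
so $x_n\to f_0$. Discard also the null set of rates from Lemma~\ref{le:innov}(c), which does not depend on $w$. Then $w\ne f_k$ almost surely, that is, $\Phi_{0,k}^{-1}(w)\ne f_0$. The second inequality in \eqref{eq:disc}, applied to $\Phi_{0,n}$ at this point, proves (b).

\emph{Step 4: the uniform estimate.} The constants in Lemma~\ref{le:innov} do not depend on the time index, so Steps 1 and 2 hold with any $k$ as the time origin. We keep the notation of the case $k=0$, and we may assume that $n$ is large. Use \eqref{eq:max} with $\epsilon=n^{-b/8}$, \eqref{eq:noback} with $K=n$, and Lemma~\ref{le:innov}(b) with $r=\sqrt n$. Outside an event of probability at most $C/\log n$,
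\[
\ell_n\ge\beta_n\ge\tfrac12n^{1-b/8},\qquad |w-f_0|>e^{-\sqrt n}.
\]
Then \eqref{eq:xn} gives $|w-x_n|\ge\frac12e^{-\sqrt n}$, and \eqref{eq:disc} gives \eqref{eq:unif}.
\end{proof}

The main result follows.

\begin{theorem}\label{th:ct}
Let the target be unpredictable, and let $\lambda,\kappa>0$. There is a Lebesgue null set of rates, depending only on $\kappa$ and $\PP$, such that the following holds for every $\omega$ outside it. For every $N$, every formation and all initial positions $p_i(0)\ne p_0(0)$, the law \eqref{eq:law} makes $\mathcal E(t)$ tend to zero almost exponentially with probability one. If $p_0$ has stationary increments, the convergence is exponential. In all cases $|\dot\alpha_i-\omega|\le2\kappa V$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{eq:polar}. Since $p_i-p_0=\rho_ie^{\I d_i}w_i$,
\[
\mathcal E(t)\le\max_i\big(|\rho_i(0)-R_i|e^{-\lambda t}+R_i|w_i(t)-w_1(t)|\big).
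\]
By Lemmas~\ref{le:ct} and~\ref{le:growth}, almost surely $|w_i(n)-w_1(n)|=O(e^{-\ell_n})$ with $\ell_n=n^{1-o(1)}$. Between integer times this distance grows by a factor of at most $e^{2A}$. If the increments are stationary, then $\ell_n/n$ converges almost surely by the subadditive ergodic theorem \cite{Ki68}. The limit is positive by Lemma~\ref{le:growth}(a).
\end{proof}

In the stationary case, the positivity of this limit is Kotani's theorem, and we claim no novelty for it.

To keep the angular velocities in a given interval, one takes $\kappa$ small and draws $\omega$ uniformly from the middle half of the interval before deployment. The exceptional set is then avoided with probability one, without knowledge of $\tau$, $\sigma$ or $\PP$. By Lemma~\ref{le:growth}(b), an agent added at any later fixed time also finds its place. Small mismatches in the gains are covered by the next statement.

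\begin{corollary}\label{co:robust}
Let the target be unpredictable, and let $\omega$ be drawn from a fixed probability density, independently of the target. Add to $\dot\alpha_i$ in \eqref{eq:polar} a disturbance $\xi_i(t)$ with $|\xi_i|\le\delta$, which may depend on $\omega$ and on the past of the target. For every $\epsilon>0$ there are $\delta>0$ and $t_0$, independent of $N$ and of the initial positions, such that for every pair $i,j$ and every $t\ge t_0$, the probability of $|w_i(t)-w_j(t)|>\epsilon$ is at most $\epsilon$.
\end{corollary}

\begin{proof}
The law of $\omega$ is absolutely continuous with respect to $\mu$, so it suffices to work under $\Q$. For $t\ge n$, put $k=\lfloor t\rfloor-n$ and start undisturbed solutions from $w_i(k)$ and $w_j(k)$. By \eqref{eq:unif}, they are within $2e^{2A-\sqrt n}$ of each other at time $t$, except with probability $C/\log n$. By Gronwall's inequality, each is within $\delta(n+1)e^{2A(n+1)}$ of the corresponding disturbed solution. Choose first $n$ large and then $\delta$ small.
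\end{proof}

\section{Sampled-data control law in local frame}\label{se:sd}

\subsection{Sampled-data control law}

As in \cite{Wang19}, the agents now sample at the common instants $mh$, $m=0,1,\dots$, and hold their velocities in between. The velocity of the target is no longer measured. In exchange, each agent stores a few numbers in a frame of its own whose orientation is constant. These orientations are arbitrary and unknown, and the frames have the same handedness. In this section the superscript $i$ refers to that frame.

Agent $i$ measures $y^i_m=(p_0(mh)-p_i(mh))^i$. From its previous measurement and input it computes
\[
\Delta_m^i=y_m^i-y_{m-1}^i+hu^i_{i,m-1},
\]
which represents the displacement $\Delta_m=p_0(mh)-p_0((m-1)h)$. We set $\Delta_0=0$. The agent also stores a phase of modulus one, with an arbitrary initial value $w^i_{i,0}$. It applies
\begin{equation}\label{eq:sdlaw}
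w^i_{i,m}=e^{\I\omega h}\,\frac{w^i_{i,m-1}+\kappa\Delta^i_m}{1+\kappa\overline{\Delta^i_m}\,w^i_{i,m-1}}\quad(m\ge1),\qquad
u^i_{i,m}=\frac{y^i_m+\Delta^i_m+c_iw^i_{i,m}}h\quad(m\ge0),
\end{equation}
where $0<\kappa Vh\le1/2$. No count of the samples is kept.

These formulas commute with rotations of the frame, so they also hold in the global frame. Put $\hat p_{m+1}=p_0(mh)+\Delta_m$, the linear extrapolation of the target's position, and $a_m=\kappa\Delta_{m+1}$. The closed loop is exactly
\begin{equation}\label{eq:sdloop}
p_i((m+1)h)=\hat p_{m+1}+c_iw_{i,m},\qquad
w_{i,m+1}=M_m(w_{i,m}),\qquad M_m(w)=\frac1z\,\frac{w+a_m}{1+\bar a_mw},
\end{equation}
with $z=e^{-\I\omega h}$. In each step, a phase advances by an angle within $2\arcsin(\kappa Vh)$ of $\omega h$. The extrapolation error $\hat p_m-p_0(mh)=\Delta_{m-1}-\Delta_m$ has modulus at most $2Vh$. For $m\ge2$ it is at most $h^2\sup|\dot v_0|$ if the acceleration is bounded. It is common to all agents, so it does not deform the pattern.

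\subsection{Analysis of convergence}

The backward recursion $g_m=M_m^{-1}(g_{m+1})$ reads
\begin{equation}\label{eq:schur}
g_m(z)=\frac{zg_{m+1}(z)-a_m}{1-\bar a_mzg_{m+1}(z)} .
\end{equation}
This is Schur's algorithm with the parameters $-a_m$. We use two classical facts \cite[Sec.~1.3]{Si05}. Every sequence of parameters in the open disc determines unique analytic functions $g_m:\{|z|<1\}\to\D$ satisfying \eqref{eq:schur}. Among analytic functions bounded by one, the first $n$ parameters and the first $n$ Taylor coefficients determine each other.

\begin{theorem}\label{th:sd}
Let the target be unpredictable, let $h>0$ be arbitrary, and let $0<\kappa Vh\le1/2$. For almost every $\omega$ the following holds. For every $N$, every formation, and all initial positions, stored phases and frame orientations, the law \eqref{eq:sdlaw} makes
\[
\min_{|w|=1}\max_i|p_i(mh)-\hat p_m-c_iw|
\]
tend to zero almost exponentially with probability one. If $p_0$ has stationary increments, the convergence is exponential.
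\end{theorem}

\begin{proof}
Increase $\tau$ to an integer multiple $qh$, and rescale time so that $qh=1$. Put
\[
\Phi_{k,n}=M_{qn-1}\circ\dots\circ M_{qk},\qquad f_k(s)=g_{qk}(e^{-sh}).
\]
Property (P1) holds because $\ell(M_m)\le\log3$, and (P2) follows from \eqref{eq:schur}.

For (P3), shift time so that $k=0$, and regard $F$ and $\tilde F$ as functions of $z$. The functions averaged in $F$ share their first $qj$ Taylor coefficients. Hence $F$ has the same coefficients, and its first $qj$ parameters are $-a_0,\dots,-a_{qj-1}$. Its Schur iterates $F_0=F,F_1,\dots,F_{qj}$ are bounded by one and satisfy
\[
F_m(0)=-a_m,\qquad zF_{m+1}=\frac{F_m+a_m}{1+\bar a_mF_m}\qquad(m<qj).
\]
The same is true of $\tilde F$, with $\tilde a_m$ in place of $a_m$.

Let $\epsilon_m=\max_{|z|=1/2}|F_m-\tilde F_m|$. The maximum principle gives $|a_m-\tilde a_m|\le\epsilon_m$. The function $(w+a)/(1+\bar aw)$ is Lipschitz on $\{|w|\le1,\ |a|\le1/2\}$, so $\epsilon_{m+1}\le C\epsilon_m$. Therefore
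\[
\kappa\sigma\le\sum_{m<qj}|a_m-\tilde a_m|\le e^{Cj}\epsilon_0 .
\]
The maximum $\epsilon_0$ is attained at a point $z=e^{-sh}$ with $\re s=(\log2)/h$ and $|\im s|\le\pi/h$. Lemma~\ref{le:jensen} gives $J(F-\tilde F)\le Cj$, which proves (P3).

Lemma~\ref{le:growth} now applies to the stored phases. In view of \eqref{eq:sdloop}, the proof ends like that of Theorem~\ref{th:ct}.
\end{proof}

For this controller, the dependence of the contraction on the target can be made explicit. Give two agents independent, uniformly distributed initial phases, independent of the target, and let
\[
\Lambda_n(\omega)=-\E\log|w_{1,n}-w_{2,n}|,\qquad
\sigma_m^2=\E\big|\Delta_m-\E[\Delta_m\mid\Delta_1,\dots,\Delta_{m-1}]\big|^2 .
\]
Write $\langle\cdot\rangle$ for the mean over $\omega\in[0,2\pi/h]$.

\begin{theorem}\label{th:rate}
Let $0<\kappa Vh\le1/2$. For every random target of speed at most $V$ and every $n\ge1$,
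\[
\kappa^2\sum_{m=1}^n\sigma_m^2\ \le\ \exp\langle\log\Lambda_n\rangle\ \le\ \langle\Lambda_n\rangle\ =\ -\sum_{m=1}^n\E\log\big(1-\kappa^2|\Delta_m|^2\big).
\]
\end{theorem}

\begin{proof}
Solve \eqref{eq:schur} backward from $g_n=0$. The resulting functions are analytic in the disc, continuous on $\D$, and bounded there by a nonrandom constant less than one. For $|z|=1$, the automorphism $\Phi=M_{n-1}\circ\dots\circ M_0$ vanishes at $g_0=g_0(z)$, so
\[
|\Phi(w)-\Phi(\tilde w)|=\frac{(1-|g_0|^2)\,|w-\tilde w|}{|1-\bar g_0w|\,|1-\bar g_0\tilde w|}.
\]
The logarithms of the three factors containing $w$ or $\tilde w$ have mean zero. Hence $\Lambda_n=\E\|\Psi(g_0)\|^2$.

In this proof, let $D_m$ be the difference of the conditional expectations given $a_0,\dots,a_m$ and given $a_0,\dots,a_{m-1}$. Since $g_m=M_{m-1}\circ\dots\circ M_0(g_0)$, orthogonality and Lemma~\ref{le:embed} give, for $|z|=1$,
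\[
\Lambda_n\ge\sum_{m<n}\E\|D_m\Psi(g_0)\|^2\ge\sum_{m<n}\E|D_mg_m(z)|^2=:H(z).
\]
The function $H$ is the squared norm of an analytic function with values in a Hilbert space, so $\log H$ is subharmonic or identically $-\infty$. Thus $\langle\log H\rangle\ge\log H(0)$. Since $g_m(0)=-a_m$, we have $H(0)=\kappa^2\sum_{m=1}^n\sigma_m^2$, which proves the first inequality. The second is Jensen's inequality.

The final equality is Szeg\H o's classical identity \cite{Si05}. It follows from
\[
1-|g_m|^2=\frac{(1-|a_m|^2)(1-|g_{m+1}|^2)}{|1-\bar a_mzg_{m+1}|^2},\qquad|z|=1,
\]
because the logarithm of the denominator has mean zero over the circle.
\end{proof}

The lower bound resembles the Szeg\H o--Kolmogorov prediction formula, with the contraction $\Lambda_n$ in the place of a spectral density. For independent centered displacements, the two ends of the chain differ by a factor $1+O(\kappa^2V^2h^2)$. The constant in the lower bound therefore cannot be improved.

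\section{Examples and limits of the results}\label{se:limits}

We return to continuous time, with $N\ge2$. The first result shows that the graph condition of \cite{Wang19} is needed for the simplest predictable targets.

\begin{proposition}\label{pr:tree}
Let $v_0$ be constant. Let each agent apply a locally Lipschitz, memoryless, time-invariant law to its local measurements of the target and of its neighbors in a fixed directed graph. Suppose that, from almost every initial state, $\mathcal E(t)\to0$ and all $\dot\alpha_i$ eventually stay in a fixed compact interval that does not contain $0$. Then the graph has a directed spanning tree.
\end{proposition}

\begin{proof}
Otherwise there are two disjoint nonempty sets $S_1,S_2$ of agents, neither of which observes an agent outside itself. Relative to the target, each set is an autonomous system. Fix a small $t_1>0$. Given an initial state, form a second one by advancing the state of $S_1$ by the time $t_1$. This operation is locally bi-Lipschitz, so for almost every initial state both solutions converge to the formation. They coincide on $S_2$. Hence $e^{\I\alpha_i(t+t_1)}-e^{\I\alpha_i(t)}\to0$ for $i\in S_1$. For small $t_1$, this contradicts the bounds on $\dot\alpha_i$.
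\end{proof}

Next we show that the two qualifications in Theorem~\ref{th:ct} are needed. The construction is modeled on the random dimer model \cite{DuWuPh90}.

\begin{proposition}\label{pr:sharp}
Consider the law \eqref{eq:law} with $w_1(0)\ne w_2(0)$.
\begin{itemize}
\item[(a)] For every $\omega\ne0$ there is an unpredictable target for which $\mathcal E(t)$ does not tend to zero.
\item[(b)] There is one unpredictable target for which $\mathcal E(t)$ fails to decay exponentially at every $\omega\in[1,2]$.
\end{itemize}
\end{proposition}

\begin{proof}
A \emph{$\nu$-block} is a motion of duration $2\pi/|\nu|$ with velocity $\zeta Ve^{\I\nu t}$ in its first half and $-\zeta Ve^{\I\nu t}$ in its second half. Here $t$ is counted from the start of the block, and $\zeta$ is an independent fair sign. The displacement over the block is $4\I\zeta V/\nu$. Any concatenation of blocks with prescribed frequencies in a compact subset of $\mathbb R\setminus\{0\}$ is therefore unpredictable, with $\tau$ twice the largest possible duration.

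If $\omega=\nu$, then $W=we^{-\I\nu t}$ obeys $\dot W=\pm\zeta A(1-W^2)$ in the two halves. The second half undoes the first, and the flow over the block is the identity. A sequence of $\omega$-blocks proves (a).

For $\omega,\nu\in[1,2]$, smooth dependence on $\omega$ shows that the flow over a $\nu$-block has $\ell\le C|\omega-\nu|$. Let $(\nu_j)$ be dense in $[1,2]$. Use $\nu_j$-blocks throughout a $j$th epoch, which ends at time $t_j$ and is at least $j$ times as long as all earlier epochs together. Then
\[
\ell(\Phi^{\I\omega}_{0,t_j})/t_j\le2A/j+C|\omega-\nu_j| .
\]
The right side has lower limit zero for every $\omega\in[1,2]$. Since
\[
|w_1(t)-w_2(t)|\ge e^{-\ell(\Phi^{\I\omega}_{0,t})}|w_1(0)-w_2(0)|,
\]
this proves (b).
\end{proof}

Finally, the coupling in \eqref{eq:law} has to be sinusoidal in the angle.

\begin{proposition}\label{pr:unique}
In \eqref{eq:law}, replace $2\kappa\im(\cdot)$ by a Lipschitz function $g:\mathbb C\to\mathbb R$. Suppose that, for some $\varrho\in(0,V]$, the function $\psi\mapsto g(\varrho e^{-\I\psi})$ has a nonzero Fourier coefficient of order $n\ge2$. Then for every $\omega_0$ there are an unpredictable target and a nonempty open set of initial positions such that $\mathcal E(t)$ does not tend to zero for any $\omega$ near $\omega_0$.
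\end{proposition}

\begin{proof}
The function $g_*(\psi)=\frac1n\sum_{m=0}^{n-1}g(\varrho e^{-\I(\psi-2\pi m/n)})$ is nonconstant and has period $2\pi/n$. Choose $\nu$ so that $\omega_0-\nu+g_*$ takes both signs. There is then a closed arc $S$, shorter than $2\pi/n$, at whose two ends the field $\dot\psi=\omega_0-\nu+g_*(\psi)$ points strictly inward. Its time-one map sends each of the disjoint arcs $S$ and $S+2\pi/n$ into its own interior.

Let $v_0(t)=\varrho\exp(\I\nu t+2\pi\I\lfloor nKt\rfloor/n)$, with $K$ a large integer. The angles $\psi_i=\alpha_i-d_i-\nu t$ obey an equation of period $1/K$ whose average is $\dot\psi=\omega-\nu+g_*(\psi)$. By averaging, its time-one map converges uniformly to that of the averaged equation as $K\to\infty$.

Now replace $v_0$ by $\pm\varrho$ on each interval $[k,k+\delta]$, with independent fair signs. The target becomes unpredictable, with $\tau=2$ and $\sigma=\varrho\delta$. If $1/K$, $\delta$ and $|\omega-\omega_0|$ are small, the flow over every interval $[k,k+1]$ still maps each of the two arcs into itself. Two agents that start in different arcs therefore stay apart in phase at all integer times.
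\end{proof}

\section{Conclusions}\label{se:concl}

An unpredictable target can supply the common direction and the common clock that a rotating formation needs. For almost every nominal rate, agents that never observe one another reach any prescribed pattern almost surely. In continuous time a memoryless law suffices. Under synchronous sampling, a small memory replaces the velocity measurement, and the pattern forms around the extrapolated target. No statistical model of the target is required beyond a speed bound and a lower bound on its prediction error.

The results assume that the target does not react to the agents, and Proposition~\ref{pr:sharp} shows that a target that knows $\omega$ can defeat the continuous-time law. Convergence may be slow when $\kappa$ or $\sigma$ is small, and collisions between agents are not excluded. Adding short-range collision avoidance and treating formations in three dimensions remain open.

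\begin{thebibliography}{99}
\bibitem{OhPaAh15} K.-K. Oh, M.-C. Park, and H.-S. Ahn, ``A survey of multi-agent formation control,'' \emph{Automatica}, vol. 53, 2015.
\bibitem{WaXi17} C. Wang and G. Xie, ``Limit-cycle-based decoupled design of circle formation control with collision avoidance for anonymous agents in a plane,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{Wang19} C. Wang, S. Li, W. Xia, J. Sun, and G. Xie, ``Formation control for multiple agents with local measurements: continuous-time and sampled-data-based cases,'' arXiv:1909.04819, 2019.
\bibitem{SuDe23} D. Sui and M. Deghat, ``Communication-free bearing-only distributed target localization and circumnavigation by multiple agents,'' arXiv:2312.03201, 2023.
\bibitem{ZhWuGa26} J. Zhao, Y. Wu, and H. Garc\'ia de Marina, ``Almost-global planar formation control on any connected graph without a common orientation,'' arXiv:2611.27595, 2026.
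\bibitem{Pe17} P. O. Pereira, R. Cunha, D. Cabecinhas, C. Silvestre, and P. Oliveira, ``Leader following trajectory planning: A trailer-like approach,'' \emph{Automatica}, vol. 75, 2017.
\bibitem{TeTa04} J. Teramae and D. Tanaka, ``Robustness of the noise-induced phase synchronization in a general class of limit cycle oscillators,'' \emph{Phys. Rev. Lett.}, vol. 93, 204103, 2004.
\bibitem{MaMiSt09} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, ``Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action,'' \emph{Chaos}, vol. 19, 043104, 2009.
\bibitem{Ko84} S. Kotani, ``Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schr\"odinger operators,'' in \emph{Stochastic Analysis (Katata/Kyoto, 1982)}. North-Holland, 1984.
\bibitem{Da07} D. Damanik, ``Lyapunov exponents and spectral analysis of ergodic Schr\"odinger operators: A survey of Kotani theory and its applications,'' arXiv:math-ph/0605054, 2006.
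\bibitem{Si05} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle}, Parts 1 and 2. Amer. Math. Soc., 2005.
\bibitem{GoKl22} A. Gorodetski and V. Kleptsyn, ``Non-stationary version of Furstenberg theorem on random matrix products,'' arXiv:2210.03805, 2022.
\bibitem{Go22} I. Goldsheid, ``Exponential growth of products of non-stationary Markov-dependent matrices,'' \emph{Int. Math. Res. Not.}, 2022.
\bibitem{Re11} C. Remling, ``The absolutely continuous spectrum of Jacobi matrices,'' \emph{Ann. of Math.}, vol. 174, 2011.
\bibitem{FaHa74} J. Faraut and K. Harzallah, ``Distances hilbertiennes invariantes sur un espace homog\`ene,'' \emph{Ann. Inst. Fourier}, vol. 24, 1974.
\bibitem{Ga07} J. B. Garnett, \emph{Bounded Analytic Functions}. Springer, 2007.
\bibitem{Be01} C. Bennewitz, ``A proof of the local Borg--Marchenko theorem,'' \emph{Comm. Math. Phys.}, vol. 218, 2001.
\bibitem{Le86} F. Ledrappier, ``Positivity of the exponent for stationary sequences of matrices,'' in \emph{Lyapunov Exponents}, Lecture Notes in Math., vol. 1186. Springer, 1986.
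\bibitem{Ki68} J. F. C. Kingman, ``The ergodic theory of subadditive stochastic processes,'' \emph{J. Roy. Statist. Soc. Ser. B}, vol. 30, 1968.
\bibitem{DuWuPh90} D. H. Dunlap, H.-L. Wu, and P. W. Phillips, ``Absence of localization in a random-dimer model,'' \emph{Phys. Rev. Lett.}, vol. 65, 1990.
\end{thebibliography}

\end{document}
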